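\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary approach to the isotropic constant\\ of random polytopes generated by the cone measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K_N$ be the symmetric convex hull of $N>n$ independent points drawn from the cone measure of an isotropic convex body $K\subset\R^n$. Prochno, Th\"ale and Turchi proved that, with high probability, $L_{K_N}\le C$ if $K$ is unconditional, and $L_{K_N}\le C\sqrt{\log(2N/n)}$ for arbitrary $K$ if $N\le e^{\sqrt n}$. We derive both bounds, each with probability at least $1-2e^{-n}$, from Pr\'ekopa's theorem and a few classical inequalities. Neither the theory of centroid bodies behind the original proof nor the optimal transport and stochastic localization behind the slicing theorem is needed. The main step is a direct lower bound for the volume of floating bodies.
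\end{abstract}

\section{Introduction and main results}

\subsection{Background and overview}

Random polytopes have long served as test cases for conjectures in high-dimensional convexity, among them Bourgain's slicing problem. The isotropic constant of a convex body $K\subset\R^n$ is the affine invariant
\[
L_K=\frac{(\det\Cov Y)^{1/(2n)}}{|K|^{1/n}},
\]
where $Y$ is uniformly distributed in $K$ and $|K|$ is the volume. Bourgain asked whether $L_K$ is bounded by an absolute constant. Klartag and Kozma \cite{KK} confirmed this, with high probability, for Gaussian polytopes. Their method compares the average of a norm over the polytope with its volume radius. It was later applied to points on $\ell_p$-spheres \cite{A,HPT}, in unconditional bodies \cite{DGG} and, with a logarithmic loss, in general bodies \cite{ALT,GHT}. Prochno, Th\"ale and Turchi \cite{PTT} treated points on the boundary of a convex body, and their two theorems are our subject.

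Two routes to these theorems are known, and each passes through substantial theory. The original proof combines a $\psi_2$-estimate for the cone measure, two Bernstein inequalities and a net argument with volume bounds quoted from the literature. For general bodies the quoted bound rests on the estimate of Klartag and Milman \cite{KM} for $L_p$-centroid bodies. That estimate uses the work of Paouris and the Blaschke--Santal\'o and Bourgain--Milman inequalities.

The second route is the slicing theorem itself, established by Klartag and Lehec \cite{KL} using a bound of Guan. It gives much more, namely $L_K\le C$ for every convex body. The short proof in \cite{KL2} uses a strong thin-shell inequality and stochastic localization. The simplest proof we know is that of Kipp and Milman \cite{KiM}. It takes as input Brenier's theorem, Caffarelli's regularity theory for the Monge--Amp\`ere equation and Caffarelli's contraction theorem. It then estimates the third derivatives of the transport potential, with truncation and approximation arguments to justify the computation.

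For random polytopes all of this can be avoided. We keep the comparison of Klartag and Kozma and prove both sides of it from the classical facts listed in Section~\ref{sec:facts}. There are two simplifications.
\begin{itemize}
\item[(i)] A single Chernoff bound gives the upper estimate in both theorems. The cone measure is handled by Jensen's inequality, so no moment computations, Orlicz norms or nets are required.
\item[(ii)] Both volume estimates come from one application of the Cauchy--Schwarz inequality to exponential tilts, tested on half-spaces, ellipsoids and cylinders. For cylinders we need a small ball estimate. Averaging the tilts along rays reduces this to an estimate at one fixed radius, which has a half-page proof.
\end{itemize}
To our knowledge, this averaging and this proof of the small ball estimate are new. The other ingredients are adapted from earlier work, which is credited where it is used.

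The theorems are stated in the next two subsections. Section~\ref{sec:prelim} contains the preliminaries and Section~\ref{sec:volume} the volume estimate. The proofs are completed in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\subsection{Main results I -- unconditional bodies}

A convex body $K\subset\R^n$ is \emph{isotropic} if $|K|=1$ and a uniform point of $K$ has mean zero and covariance $L_K^2\,\mathrm{Id}$. It is \emph{unconditional} if it is invariant under all sign changes of the coordinates. Its \emph{cone measure} is given by $\mu_K(B)=|\{rx:x\in B,\ 0\le r\le1\}|/|K|$ for Borel sets $B\subset\partial K$. Throughout, $X_1,\dots,X_N$ are independent with law $\mu_K$, and
\[
K_N=\conv\{\pm X_1,\dots,\pm X_N\}.
\]

\begin{theorem}\label{thm:1}
There is an absolute constant $C$ such that, for every isotropic unconditional convex body $K\subset\R^n$ and every $N>n$,
\[
\P(L_{K_N}\le C)\ge1-2e^{-n}.
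\]
\end{theorem}

This is \cite[Theorem 1.1]{PTT}, where the probability has the form $1-c_1e^{-c_2n}$.

\subsection{Main results II -- general bodies}

\begin{theorem}\label{thm:2}
There is an absolute constant $C$ such that, for every isotropic convex body $K\subset\R^n$ and every $n<N\le e^{\sqrt n}$,
\[
\P\Bigl(L_{K_N}\le C\sqrt{\log(2N/n)}\Bigr)\ge1-2e^{-n}.
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1.2]{PTT}, whose failure probability has an additional term $e^{-c\sqrt N}$. In view of the slicing theorem, the contribution here is the proof and not the statement. We neither use nor recover the slicing theorem.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and classical inequalities}\label{sec:facts}

The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $n\ge2$, since every segment has isotropic constant $1/\sqrt{12}$. The body $K$ is always isotropic, $Y$ is uniform in $K$, and
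\[
q=\log(2N/n)\ge\log2 .
\]
We use the following standard facts; see \cite{BGVV} and \cite[Section 5]{LV}.
\begin{itemize}
\item[(F1)] \emph{Pr\'ekopa's theorem.} Integrating a log-concave function over some of its variables gives a log-concave function.
\item[(F2)] If a real random variable $\zeta$ has mean $0$, variance $1$ and a log-concave density $g$, then $\P(\zeta\ge0)\ge1/e$ (Gr\"unbaum's inequality) and $g(t)\le Ce^{-c|t|}$. In particular, $\E|\zeta|\ge c$, $\E\zeta^4\le C$ and $\E e^{c|\zeta|}\le2$.
\item[(F3)] \emph{Khintchine's inequality.} For $w\in\R^n$ and independent uniform signs $\eps_j$, one has $\|w\|_2\le\sqrt3\,\E|\sum_j\eps_jw_j|$.
\item[(F4)] \emph{The Loomis--Whitney inequality.} For a convex body of volume $1$, the $(n-1)$-dimensional volumes of its projections onto the coordinate hyperplanes have product at least $1$.
\end{itemize}

\subsection{Geometry of symmetric polytopes}

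For $x_1,\dots,x_N\in\R^n$ put
\[
W(x_1,\dots,x_N)=\max\bigl\{\|\eps_1x_{i_1}+\dots+\eps_nx_{i_n}\|_1:\ i_1<\dots<i_n,\ \eps_j=\pm1\bigr\}.
\]
Part (a) below is the Klartag--Kozma comparison in the $\ell_1$-form of \cite{DGG}. The bound in (b) is due to \cite{ABBW}.

\begin{lemma}\label{lem:polytope}
Let $x_1,\dots,x_N$ span $\R^n$ and let $P=\conv\{\pm x_1,\dots,\pm x_N\}$. Then
\[
\text{\rm(a)}\quad L_P\le\frac{C\,W(x_1,\dots,x_N)}{n^2|P|^{1/n}},
\qquad\qquad
\text{\rm(b)}\quad L_P\le C\sqrt{N/n}.
\]
\end{lemma}

\begin{proof}
(a) Let $Z$ be uniform in $P$. Hadamard's inequality, the AM--GM inequality and (F2) give
\[
L_P|P|^{1/n}\le\frac1n\sum_{l=1}^n(\E Z_l^2)^{1/2}\le\frac Cn\,\E\|Z\|_1 .
\]
Triangulate $P$ into simplices $\conv\{0,v_1,\dots,v_n\}$, where $v_j=\pm x_{i_j}$ and $i_1<\dots<i_n$. A uniform point of such a simplex is $\sum_jt_jv_j$, with $\E t_it_j=(1+\delta_{ij})/((n+1)(n+2))$. Hence, by Cauchy--Schwarz and (F3), every $w\in\R^n$ satisfies
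\[
n\,\E\Bigl|\sum_jt_jw_j\Bigr|\le\Bigl|\sum_jw_j\Bigr|+\|w\|_2\le\Bigl|\sum_jw_j\Bigr|+\sqrt3\,\E\Bigl|\sum_j\eps_jw_j\Bigr| .
\]
Apply this to each coordinate of $\sum_jt_jv_j$ and sum. The mean of $\|\cdot\|_1$ is then at most $3W/n$ on each simplex, and therefore on $P$.

(b) After a linear map, the matrix with columns $x_1,\dots,x_N$ has orthonormal rows. Each sum in the definition of $W$ then has Euclidean norm at most $\sqrt n$, so $W\le n$. By the Cauchy--Binet formula, some $n$ columns have squared determinant at least $1/\binom Nn\ge(eN/n)^{-n}$. Thus $|P|\ge\frac{2^n}{n!}(eN/n)^{-n/2}$, and (a) gives the claim.
\end{proof}

\subsection{Two union bounds}

As in \cite{HPT,PTT}, we obtain the cone measure by radial projection. Write $Y=RX$ with $R\in[0,1]$ and $X\in\partial K$. By scaling, $\P(R\le r,\,X\in B)=r^n\mu_K(B)$. So $X$ has law $\mu_K$, it is independent of $R$, and
\begin{equation}\label{eq:cone}
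X=\tfrac{n+1}{n}\,\E[Y\mid X].
\end{equation}
We may therefore assume that the $X_i$ are the radial projections of independent uniform points $Y_1,\dots,Y_N$ of $K$. These points lie in $K_N$. In particular, the $X_i$ span $\R^n$ almost surely. From now on $W=W(X_1,\dots,X_N)$.

For $p\ge1$, define the \emph{floating body} $F_p$ as the intersection of all closed half-spaces $S$ with $|K\setminus S|\le e^{-p}/10$. Comparing random polytopes with floating bodies goes back to \cite{BL}, and the count of facets used below appears in \cite{DFM}.

\begin{lemma}\label{lem:union}
Let $N>n$.
\begin{itemize}
\item[(a)] If $\lambda>0$ satisfies $\E e^{2\lambda\langle\theta,Y\rangle}\le e^q$ for all $\theta\in\{-1,1\}^n$, then $\P(W>6nq/\lambda)\le e^{-n}$.
\item[(b)] There is an absolute constant $C_0\ge4$ such that $\P(F_p\not\subset K_N)\le e^{-n}$ whenever $N\ge C_0n$ and $1\le p\le q/2$.
\end{itemize}
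\end{lemma}

\begin{proof}
(a) By \eqref{eq:cone} and Jensen's inequality, $\E e^{\lambda\langle\theta,X\rangle}\le\E e^{\frac{n+1}n\lambda\langle\theta,Y\rangle}\le e^q$ for every sign vector $\theta$. Since $\|x\|_1=\max_\theta\langle\theta,x\rangle$, the variable $W$ is the maximum of $4^n\binom Nn\le(2e)^ne^{qn}$ sums $\sum_{j}\langle\eps_j\theta,X_{i_j}\rangle$, each with $n$ independent terms. Markov's inequality and $q\ge\log2$ give
\[
\P(\lambda W>6nq)\le(2e)^ne^{qn}\cdot e^{qn}\cdot e^{-6qn}\le(e/8)^n\le e^{-n}.
\]

(b) Almost surely, $\conv\{Y_1,\dots,Y_N\}\subset K_N$ is the intersection of the half-spaces defined by its facets. If it does not contain $F_p$, one of these half-spaces $S$ has $|K\setminus S|>e^{-p}/10$. The boundary of $S$ is spanned by $n$ of the points, and the other $N-n$ lie in $S$. For $N\ge2n$ and $e^{-p}\ge\sqrt{n/(2N)}$, this has probability at most
\[
2\binom Nn\Bigl(1-\frac{e^{-p}}{10}\Bigr)^{N-n}\le2\exp\Bigl(n\log\frac{eN}n-\frac n{30}\sqrt{\frac Nn}\Bigr).
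\]
The right-hand side is at most $e^{-n}$ once $N/n$ exceeds an absolute constant.
\end{proof}

\section{A volume estimate for floating bodies}\label{sec:volume}

\begin{proposition}\label{prop:volume}
Let $K\subset\R^n$ be an isotropic convex body.
\begin{itemize}
\item[(a)] If $1\le p\le n$, then $|F_p|^{1/n}\ge cL_K^{-1}\sqrt{p/n}$.
\item[(b)] If $1\le p\le\sqrt n$, then $|F_p|^{1/n}\ge cL_K\sqrt{p/n}$.
\end{itemize}
\end{proposition}

Part (b) is the counterpart for floating bodies of the centroid body estimate in \cite{KM}. Following Klartag \cite{K06} and \cite{KM}, we compute volume through the map that sends an exponential tilt to its barycentre. A Gaussian choice of the tilt also appears in \cite{KL2}, and related lower bounds for half-space depth are in \cite{BGP}.

Part (b) requires a weak form of the small ball estimate of Paouris \cite{P}, which we prove first. It is not needed for Theorem~\ref{thm:1}. Random projections and Gaussian smoothing are familiar tools in this area; see \cite{K07,ALLOPT}.

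\begin{lemma}\label{lem:small}
There is an absolute constant $a\in(0,1)$ with the following property. If $U$ is a log-concave random vector in $\R^m$ with mean zero and identity covariance, then for all $z\in\R^m$,
\[
\P(\|U-z\|_2\le a\sqrt m)\le\tfrac1{10}e^{-a\sqrt m}.
\]
\end{lemma}

\begin{proof}
Put $r=\sqrt m/100$ and $\rho=\P(\|U-z\|_2\le r)$. It suffices to show $\rho\le Ce^{-c\sqrt m}$. Indeed, this gives the claim for all small $a$ when $m$ exceeds an absolute constant $m_0$. For $m\le m_0$ the probability in the lemma is at most $Ca\sqrt{m_0}$, because the first coordinate of $U$ has bounded density, so a small $a$ works again.

Assume $\rho>0$ and let $k\ge1$ be an integer. Take a copy $U'$ of $U$, a $k\times m$ standard Gaussian matrix $\Gamma$ and a standard Gaussian vector $G\in\R^k$, with $U,U',\Gamma,G$ independent. Set
\[
V=\Gamma U+rG,\qquad f(y)=\E_{U'}\exp\Bigl(-\frac{\|y-\Gamma U'\|_2^2}{2r^2}\Bigr),\quad y\in\R^k.
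\]
Given $\Gamma$, the function $f$ is proportional to the density of $V$, and it is log-concave by (F1). We compare its values at $\Gamma z$ and at $V$.

First, restrict the expectation defining $f$ to $\{\|U'-z\|_2\le r\}$. Jensen's inequality and $\E\|\Gamma x\|_2^2=k\|x\|_2^2$ give
\begin{equation}\label{eq:s1}
\E\log f(\Gamma z)\ge\log\rho-k/2 .
\end{equation}
Second, by log-concavity,
\begin{equation}\label{eq:s2}
\E\biggl[\sqrt{\frac{f(\Gamma z)}{f(V)}}\ \bigg|\ \Gamma\biggr]
=\frac{\int\sqrt{f(\Gamma z)f(y)}\de y}{\int f(y)\de y}
\le\frac{\int f\bigl(\frac{\Gamma z+y}2\bigr)\de y}{\int f(y)\de y}=2^k .
\end{equation}
Third, let $A=\{\|U\|_2\ge\sqrt m/2\}$. Since $\E\|U\|_2^4\le Cm^2$ by (F2), the Paley--Zygmund inequality gives $\P(A)\ge c$. On $A$ we have $\|U-U'\|_2\ge\sqrt m/4=25r$, unless $\langle U',U/\|U\|_2\rangle\ge\sqrt m/4$. By (F2), this exception has probability at most $Ce^{-c_1\sqrt m}$ given $U$, with $c_1>0$ absolute. Given $U$ and $U'$, the vector $V-\Gamma U'$ is a centred Gaussian with covariance $(\|U-U'\|_2^2+r^2)\,\mathrm{Id}$. Therefore
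\begin{equation}\label{eq:s3}
\E[f(V)\mid A]=\E\Bigl[\bigl(2+\|U-U'\|_2^2/r^2\bigr)^{-k/2}\Bigm|A\Bigr]\le25^{-k}+Ce^{-c_1\sqrt m}\le C\,25^{-k},
\end{equation}
where in the last step we choose $k=\lceil c_1\sqrt m/4\rceil$.

Now average the identity $\log f(\Gamma z)=2\log\sqrt{f(\Gamma z)/f(V)}+\log f(V)$ over the event $A$, which is independent of $\Gamma$. Jensen's inequality and \eqref{eq:s1}--\eqref{eq:s3} yield
\[
\log\rho-\frac k2\le2\log\frac{2^k}{\P(A)}+\log(C\,25^{-k}).
\]
Thus $\rho\le C(4\sqrt e/25)^k\le Ce^{-k}$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Let $K'=\{x\in K:\|x\|_2\le2\sqrt nL_K\}$, so that $|K'|\ge3/4$ by Markov's inequality. For $\xi\in\R^n$, let $\nu_\xi$ be the log-concave probability measure on $K'$ with density proportional to $e^{\langle\xi,x\rangle}$. Denote its barycentre by $b(\xi)$ and its covariance matrix by $H(\xi)$. Differentiation under the integral gives $Db=H$. Put
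\[
\Lambda(\xi)=\log\int e^{\langle\xi,x-b(0)\rangle}\de\nu_0(x),\qquad
\Omega=\{\xi:\Lambda(2\xi)\le p\}.
\]
The function $\Lambda$ is convex and non-negative, and $\Lambda(0)=0$. For $\xi\in\Omega$, $t\in[0,1]$ and a Borel set $B$, the Cauchy--Schwarz inequality gives
\[
\nu_{t\xi}(B)^2\le\nu_0(B)\,e^{\Lambda(2t\xi)-2\Lambda(t\xi)}\le\tfrac43\,|B\cap K|\,e^{tp}.
\]
Since $3/(4e^2)>1/10$, we obtain
\begin{equation}\label{eq:transfer}
\nu_{t\xi}(B)\ge1/e\quad\Longrightarrow\quad|B\cap K|>e^{-tp}/10 .
\end{equation}
By Gr\"unbaum's inequality, this applies with $t=1$ to every half-space containing $b(\xi)$. Hence $b(\Omega)\subset F_p$.

To estimate $|\Omega|$, let $G$ be a standard Gaussian vector in $\R^n$ and $s=\sqrt{p/n}/(8L_K)$. Since $\|x-b(0)\|_2\le4\sqrt nL_K$ on $K'$,
\[
\E e^{\Lambda(2sG)}=\int e^{2s^2\|x-b(0)\|_2^2}\de\nu_0(x)\le e^{p/2}.
\]
So $\P(sG\in\Omega)\ge1-e^{-p/2}\ge1/3$. The density of $sG$ is at most $s^{-n}$, and therefore
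\begin{equation}\label{eq:omega}
|\Omega|^{1/n}\ge cL_K^{-1}\sqrt{p/n}.
\end{equation}

(a) Let $\xi\in\Omega$. The ellipsoid $\{x:\|H(\xi)^{-1/2}(x-b(\xi))\|_2^2\le2n\}$ has volume at most $C^n\sqrt{\det H(\xi)}$, and its $\nu_\xi$-measure is at least $1/2$ by Markov's inequality. As $p\le n$, \eqref{eq:transfer} gives $\det H(\xi)\ge c^n$. The map $b$ is injective because its derivative is positive definite everywhere. Hence $|F_p|\ge\int_\Omega\det H\ge c^n|\Omega|$, and \eqref{eq:omega} proves (a).

(b) We replace $b$ by its average along rays,
\[
T(\xi)=\int_0^1b(t\xi)\de t,\qquad DT(\xi)=\int_0^1tH(t\xi)\de t .
\]
This map is injective for the same reason. Also $T(\Omega)\subset F_p$, since $\Omega$ is convex and contains $0$, while $F_p$ is closed and convex.

Fix $\xi\in\Omega$ and $1\le m\le n$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $DT(\xi)$, and let $\Pi$ be the orthogonal projection onto the span of the first $m$ eigenvectors. For $0\le t\le a\sqrt{m/n}$ consider the cylinder
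\[
B=\{x:\|\Pi(x-b(t\xi))\|_2\le aL_K\sqrt m\}.
\]
Lemma~\ref{lem:small}, applied to $\Pi Y/L_K$, gives $|B\cap K|\le e^{-a\sqrt m}/10\le e^{-tp}/10$, because $p\le\sqrt n$. By \eqref{eq:transfer}, more than half of the mass of $\nu_{t\xi}$ lies outside $B$. So $\tr(\Pi H(t\xi))\ge a^2L_K^2m/2$, and
\[
\lambda_m\ge\frac{\tr(\Pi\,DT(\xi))}m\ge\frac{a^2L_K^2}2\int_0^{a\sqrt{m/n}}t\de t=\frac{a^4L_K^2}4\cdot\frac mn .
\]
Multiplying over $m$ and using $n!\ge(n/e)^n$, we get $\det DT\ge(cL_K^2)^n$ on $\Omega$. Hence $|F_p|\ge(cL_K^2)^n|\Omega|$, and \eqref{eq:omega} proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:proof1}

Unconditionality enters only through the next lemma, which concerns the uniform distribution. The estimates and the method are those of Bobkov and Nazarov \cite{BN1,BN2}. We include the proof.

\begin{lemma}\label{lem:uncond}
There is an absolute constant $\beta>0$ such that every isotropic unconditional convex body $K\subset\R^n$ satisfies $L_K\le C$, $\max_{x\in K}\|x\|_1\le Cn$ and
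\[
\E e^{t\langle\theta,Y\rangle}\le(1-t^2/\beta^2)^{-n}\qquad\text{for }0\le t<\beta,\ \theta\in\{-1,1\}^n .
\]
\end{lemma}

\begin{proof}
Write $Y=(\eta_1,\dots,\eta_n)$, and let $g_i$ be the density of $\eta_i$. It is even and log-concave, hence maximal at $0$. Chebyshev's inequality and (F2) give $c/L_K\le g_i(0)\le C/L_K$. The number $g_i(0)$ is the volume of $K\cap e_i^\perp$, which is also the projection of $K$ onto $e_i^\perp$. So $\prod_ig_i(0)\ge1$ by (F4). It follows that $L_K\le C$, and then that $2g_i(0)\ge\beta$ for all $i$ and an absolute constant $\beta>0$.

For $s\in\R_+^n$ put
\[
u(s)=\P(|\eta_i|\ge s_i\text{ for all }i)=2^n|K\cap(s+\R_+^n)|.
\]
This function is log-concave by (F1), and $u(0)=1$. By inclusion--exclusion, $u(\delta s)=1-2\delta\sum_ig_i(0)s_i+o(\delta)$ as $\delta\downarrow0$. Therefore
\[
u(s)\le\lim_{\delta\downarrow0}u(\delta s)^{1/\delta}\le e^{-\beta\|s\|_1}.
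\]
If $x\in K\cap\R^n_+$, then $K\cap(x/2+\R^n_+)$ contains $x/2+\frac12(K\cap\R^n_+)$. Hence $u(x/2)\ge2^{-n}$, which gives $\|x\|_1\le Cn$. By symmetry this holds on all of $K$.

Finally, $\cosh(ty)=\sigma([0,|y|])$ for the measure $\sigma=\delta_0+t\sinh(tv)\de v$ on $\R_+$. By unconditionality and Fubini's theorem,
\[
\E e^{t\langle\theta,Y\rangle}=\E\prod_i\cosh(t\eta_i)=\int u\de\sigma^{\otimes n}\le\Bigl(\int e^{-\beta v}\de\sigma(v)\Bigr)^n=(1-t^2/\beta^2)^{-n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
If $N<C_0n$, Lemma~\ref{lem:polytope}(b) gives $L_{K_N}\le C$ almost surely. Otherwise put $p=\min\{q/2,n\}\ge1$.

If $q\le n$, take $2\lambda=\beta\sqrt{q/(2n)}$. Lemma~\ref{lem:uncond} gives $\E e^{2\lambda\langle\theta,Y\rangle}\le(1-q/(2n))^{-n}\le e^q$. By Lemma~\ref{lem:union}(a), $W\le Cn^{3/2}\sqrt q$ with probability at least $1-e^{-n}$. If $q>n$, Lemma~\ref{lem:uncond} gives $W\le Cn^2$ directly. In both cases the bound reads $W\le Cn^{3/2}\sqrt p$.

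By Lemma~\ref{lem:union}(b), Proposition~\ref{prop:volume}(a) and $L_K\le C$, we have $|K_N|^{1/n}\ge c\sqrt{p/n}$ with probability at least $1-e^{-n}$. When both bounds hold, Lemma~\ref{lem:polytope}(a) yields
\[
L_{K_N}\le C\,\frac{n^{3/2}\sqrt p}{n^2\sqrt{p/n}}=C.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{sec:proof2}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Since $q\ge\log2$, Lemma~\ref{lem:polytope}(b) again settles the case $N<C_0n$. Otherwise put $p=q/2$. The assumption $N\le e^{\sqrt n}$ ensures that $1\le p\le\sqrt n$.

For a sign vector $\theta$, the variable $\langle\theta,Y\rangle$ is centred and log-concave with variance $nL_K^2$. By (F2), the choice $\lambda=c/(\sqrt nL_K)$ gives $\E e^{2\lambda\langle\theta,Y\rangle}\le2\le e^q$. Lemma~\ref{lem:union} and Proposition~\ref{prop:volume}(b) now show that, with probability at least $1-2e^{-n}$,
\[
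W\le CL_Kn^{3/2}q\qquad\text{and}\qquad|K_N|^{1/n}\ge cL_K\sqrt{q/n}.
\]
On this event, Lemma~\ref{lem:polytope}(a) yields
\[
L_{K_N}\le C\,\frac{L_Kn^{3/2}q}{n^2L_K\sqrt{q/n}}=C\sqrt{\log(2N/n)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{ALLOPT} R.~Adamczak, R.~Lata{\l}a, A.~E.~Litvak, K.~Oleszkiewicz, A.~Pajor and N.~Tomczak-Jaegermann, A short proof of Paouris' inequality, arXiv:1205.2515.

\bibitem{A} D.~Alonso-Guti\'errez, About the isotropy constant of random convex sets, arXiv:0707.1570.

\bibitem{ABBW} D.~Alonso-Guti\'errez, J.~Bastero, J.~Bernu\'es and P.~Wolff, On the isotropy constant of projections of polytopes, \emph{J. Funct. Anal.} 258 (2010).

\bibitem{ALT} D.~Alonso-Guti\'errez, A.~E.~Litvak and N.~Tomczak-Jaegermann, On the isotropic constant of random polytopes, \emph{J. Geom. Anal.} 26 (2016).

\bibitem{BL} I.~B\'ar\'any and D.~G.~Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988).

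\bibitem{BN1} S.~G.~Bobkov and F.~L.~Nazarov, On convex bodies and log-concave probability measures with unconditional basis, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003.

\bibitem{BN2} S.~G.~Bobkov and F.~L.~Nazarov, Large deviations of typical linear functionals on a convex body with unconditional basis, in \emph{Stochastic Inequalities and Applications}, Progr. Probab. 56, Birkh\"auser, 2003.

\bibitem{BGP} S.~Brazitikos, A.~Giannopoulos and M.~Pafis, Threshold for the expected measure of random polytopes, arXiv:2208.04177.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, Amer. Math. Soc., 2014.

\bibitem{DGG} N.~Dafnis, A.~Giannopoulos and O.~Gu\'edon, On the isotropic constant of random polytopes, \emph{Adv. Geom.} 10 (2010).

\bibitem{DFM} M.~E.~Dyer, Z.~F\"uredi and C.~McDiarmid, Volumes spanned by random points in the hypercube, \emph{Random Structures Algorithms} 3 (1992).

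\bibitem{GHT} A.~Giannopoulos, L.~Hioni and A.~Tsolomitis, Asymptotic shape of the convex hull of isotropic log-concave random vectors, arXiv:1601.02252.

\bibitem{HPT} J.~H\"orrmann, J.~Prochno and C.~Th\"ale, On the isotropic constant of random polytopes with vertices on an $\ell_p$-sphere, \emph{J. Geom. Anal.} 28 (2018).

\bibitem{KiM} C.~Kipp and E.~Milman, A simple proof of the Slicing Theorem via Gaussian transport, arXiv:2611.41211.

\bibitem{K06} B.~Klartag, On convex perturbations with a bounded isotropic constant, \emph{Geom. Funct. Anal.} 16 (2006).

\bibitem{K07} B.~Klartag, A central limit theorem for convex sets, \emph{Invent. Math.} 168 (2007).

\bibitem{KK} B.~Klartag and G.~Kozma, On the hyperplane conjecture for random convex sets, \emph{Israel J. Math.} 170 (2009).

\bibitem{KL} B.~Klartag and J.~Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, \emph{Geom. Funct. Anal.} 35 (2025).

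\bibitem{KL2} B.~Klartag and J.~Lehec, A note on slicing, arXiv:2611.32328.

\bibitem{KM} B.~Klartag and E.~Milman, Centroid bodies and the logarithmic Laplace transform -- a unified approach, \emph{J. Funct. Anal.} 262 (2012).

\bibitem{LV} L.~Lov\'asz and S.~Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007).

\bibitem{P} G.~Paouris, Small ball probability estimates for log-concave measures, \emph{Trans. Amer. Math. Soc.} 364 (2012).

\bibitem{PTT} J.~Prochno, C.~Th\"ale and N.~Turchi, The isotropic constant of random polytopes with vertices on convex surfaces, arXiv:1807.02396.

\end{thebibliography}
\end{document}
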